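\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{{\bf 1}}

\title{The drift generated by minimum reversion\\ in multivariate time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the long-run drift of a multivariate time series in which every component reverts, at its own rate and without overshooting, to the minimum of all components. We show that the drift is the expected minimum of an explicit Gaussian vector, up to a constant multiple of the largest standard deviation in that vector. The constant does not depend on the number of components, their reversion rates, their individual drifts or the covariance of the shocks.

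For populations with a common drift and autoregressive coefficient, this determines the gain from learning within constant factors in all cases, and with the exact leading constant when the gain is large compared with that standard deviation. The drift formula also holds in continuous time.
\end{abstract}

\section{Introduction}

When populations copy whichever of them is doing best, a favourable shock to one is passed on to all, while an unfavourable shock is repaired by imitation. Noise is thereby turned into lasting progress. The rate of that progress is the quantity that dominates any long-term forecast, for example of human mortality.

Kleinow and Vellekoop (2018) formalized this mechanism in their minimum reversion model, in which each component of a time series is pulled towards the current minimum. They computed the resulting drift for two populations with the same reversion rate and no autoregressive term, and simulated it for up to 32 identical populations. Their specification allows each population its own parameters, but the drift was left undetermined in that case. With unequal reversion rates the differences between components no longer follow a linear autoregression, and no formula for their stationary distribution is available.

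In this paper we find the drift without finding that distribution. The answer is easiest to describe when there is no autoregressive term. Let $G_c$ be an exponentially weighted average of the increments that population $c$ would have had in isolation, where the weights decay at that population's own reversion rate $\lambda_c$. The vector $G$ is Gaussian and involves no interaction. Theorem \ref{thm} states that the drift $\gamma$ of the interacting system satisfies
\[
\Big|\gamma-\E\min_c G_c\Big|\ \le\ K\max_c\sigma_c\sqrt{\lambda_c},
\]
where $\sigma_c^2$ is the variance of the shocks to population $c$ and $K$ is a universal constant. The error is of the order of one standard deviation, whereas among $C$ populations the main term can contain $\sqrt{2\log C}$ standard deviations. One consequence is that equally volatile, independent populations with a common drift and rates $\lambda_1\ge\lambda_2\ge\cdots$ gain an amount of order $\sigma\max_{n\ge2}\sqrt{\lambda_n\log n}$ from learning.

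The difficulty is that $K$ may not depend on the rates. Population $c$ observes the minimum on the time scale $1/\lambda_c$, arbitrarily many scales can be present, and the errors made on different scales must not accumulate. This uniformity is what yields the two-sided bound on the gain and the result in continuous time.

Several strands of earlier work are related. Catching up in proportion to the distance from a frontier goes back to Nelson and Phelps (1966), whose frontier is exogenous. Saikkonen (2005) and Duffy and Mavroeidis (2024) give stability and representation theorems for nonlinear error correction models. Merlet (2005) proves limit theorems for random monotone maps that commute with the addition of constants, a class to which our recursion belongs. These results concern a fixed dimension and do not evaluate a drift created by the nonlinearity. Particle systems with a leader are studied by ben-Avraham, Majumdar and Redner (2007) and by Banerjee, Budhiraja and Imon (2026), but there all followers obey the same rule. We know of no earlier estimate of the drift that is uniform over unequal rates. Our tools are classical Gaussian inequalities and a discrete version of the non-tangential maximal function of harmonic analysis (Fefferman and Stein, 1972).

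Section \ref{sec:model} specifies the model and proves the drift formula. Section \ref{sec:effect} applies it to the size of the learning effect, and treats continuous time and other rank statistics. Section \ref{sec:concl} concludes.

\section{Minimum Reversion Model}\label{sec:model}

\subsection{Specification}

Let ${\cal C}=\{1,\dots,C\}$ with $C\ge2$, let $m_t=\min_{c\in{\cal C}}\kappa_{t,c}$, and consider
\begin{equation}\label{model}
\kappa_{t+1,c}-\kappa_{t,c}=\mu_c+\zeta_c(\kappa_{t,c}-\kappa_{t-1,c})+\lambda_c(m_t-\kappa_{t,c})+\varepsilon_{t+1,c}.
\end{equation}
The vectors $\varepsilon_t$, $t\in{\mathbb Z}$, are independent with distribution $N(0,\Sigma)$. The covariance matrix $\Sigma$ is arbitrary, possibly singular, and $\sigma_c^2=\Sigma_{cc}$. We fix $\bar\zeta\in[0,1)$ and assume that for every $c$
\begin{equation}\label{ass}
|\zeta_c|\le\bar\zeta,\qquad
0<\lambda_c\le\begin{cases}1+\zeta_c&\text{if }\zeta_c\le0,\\ (1-\sqrt{\zeta_c})^2&\text{if }\zeta_c>0.\end{cases}
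\end{equation}
This ensures that a population without noise or drift, starting at rest, does not overshoot a fixed target. For $\zeta_c=0$ it allows all $\lambda_c\in(0,1]$. It also holds for the four fits with minimum reversion in Kleinow and Vellekoop (2018), which have $\hat\lambda<0.02$ and $-0.34<\hat\zeta<0$. Throughout, $K$ denotes a positive constant that depends only on $\bar\zeta$ and may change from line to line.

Let $L$ be the lag operator, $\Delta=1-L$ and $\xi_t=\mu+\varepsilon_t$. Define
\[
p_c(z)=(1-z)(1-\zeta_cz)+\lambda_cz,\qquad
g_c(z)=\frac{\lambda_c}{(1-\zeta_c)p_c(z)},\qquad
k_c(z)=(1-\zeta_cz)g_c(z),
\]
and write $g_{c,r}$ and $k_{c,r}$ for the coefficients of $z^r$, which are zero for $r<0$. The Gaussian process and the error scale in our formula are
\begin{equation}\label{G}
G_{t,c}=g_c(L)\xi_{t,c},\qquad s=\max_c\sigma_c\sqrt{\lambda_c}.
\end{equation}
Thus $G_{\cdot,c}$ is a stationary autoregression. Its mean $\mu_c/(1-\zeta_c)$ is the drift of population $c$ in isolation. If all $\zeta_c$ vanish, the covariance of $G_{t,c}$ and $G_{t,c'}$ is $\lambda_c\lambda_{c'}\Sigma_{cc'}/(\lambda_c+\lambda_{c'}-\lambda_c\lambda_{c'})$.

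\begin{proposition}\label{p:filter}
The coefficients $g_{c,r}$ and $k_{c,r}$ are non-negative, $\sum_rk_{c,r}=1$, and $k_{c,r-1}-k_{c,r}=\lambda_cg_{c,r-1}$ for $r\ge1$. Moreover
\begin{equation}\label{filter}
g_{c,r}+k_{c,r}\le K\lambda_ce^{-\lambda_cr/K},\qquad
\sum_r|g_{c,r}-g_{c,r-1}|\le K\lambda_c,\qquad
\frac{\lambda_c}{K}\le\sum_rg_{c,r}^2\le K\lambda_c.
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $c$. By \eqref{ass}, $p(z)=(1-\alpha z)(1-\beta z)$ for real numbers with $|\beta|\le\alpha<1$, $\alpha\beta=\zeta$ and $(1-\alpha)(1-\beta)=\lambda$. Hence $|\beta|\le b:=\bar\zeta^{1/2}$, $1-\alpha\ge\lambda/2$, and
\[
g_r=\frac{\lambda}{1-\zeta}\sum_{i=0}^r\alpha^{r-i}\beta^i\ \ge\ 0.
\]
With $a=\max\{\alpha,(1+b)/2\}$ the sum is at most $Ka^r$, and $1-a\ge\lambda/K$. This bounds $g_r$, and therefore $|k_r|$ and $\sum g_r^2$. The identity $(1-z)k(z)=\lambda/(1-\zeta)-\lambda zg(z)$ shows that $k_r$ decreases to zero in the stated way, and $k(1)=1$.

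The coefficients of $(1-z)/(1-\alpha z)$ have absolute sum $2$, and those of $1/(1-\beta z)$ have absolute sum at most $K$. This gives the second bound in \eqref{filter}. Finally $\sum g_r\ge1/2$, so by the first bound the terms with $r\le K/\lambda$ sum to at least $1/4$. The Cauchy--Schwarz inequality gives $\sum g_r^2\ge\lambda/K$.
\end{proof}

In particular, $s$ is within a factor $K$ of the largest standard deviation among the $G_{0,c}$.

\subsection{Stationary solutions and comparison}

Changing the signs of $\kappa$, $\mu$ and $\varepsilon$ turns minima into maxima. We use that version in the proofs and call the process $x$. For a non-empty $S\subset{\cal C}$, the \emph{$S$-system} is the one in which all populations follow the best member of $S$:
\begin{equation}\label{Ssys}
p_c(L)x_{t+1,c}=\lambda_cM_t+\xi_{t+1,c},\qquad M_t=\max_{c\in S}x_{t,c}.
\end{equation}
The populations in any set $T\supset S$ evolve autonomously, and we first write their dynamics with non-negative coefficients. Omit the index $c$. If $\zeta\le0$, put $y_t=x_{t-1}$, so that
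\[
x_{t+1}=(1+\zeta-\lambda)x_t-\zeta y_t+\lambda M_t+\xi_{t+1},\qquad y_{t+1}=x_t.
\]
If $\zeta>0$, put $y_t=(x_t-\beta x_{t-1})/(1-\beta)$, so that
\[
x_{t+1}=\beta x_t+\alpha(1-\beta)y_t+\lambda M_t+\xi_{t+1},\qquad
y_{t+1}=\alpha y_t+(1-\alpha)M_t+\frac{\xi_{t+1}}{1-\beta}.
\]
The state $X_t=(x_{t,c},y_{t,c})_{c\in T}$ therefore satisfies
\begin{equation}\label{state}
X_{t+1}=AX_t+qM_t+J\xi_{t+1},\qquad A\ge0,\quad q\ge0,\quad A\one+q=\one.
\end{equation}

Call a stochastic matrix $P=A+q\nu^\top$ \emph{admissible} if $\nu$ is a probability vector on the $x$-coordinates. If $0<\ell\le\min_{c\in T}\lambda_c$, then
\begin{equation}\label{doeblin}
Pq\ \ge\ Aq+\ell q\ \ge\ \eta\one,\qquad\eta=(1-\bar\zeta)\ell.
\end{equation}
Indeed, when $\zeta_c>0$, both entries of $q$ for population $c$ are at least $\ell$. When $\zeta_c\le0$, the two entries of $Aq+\ell q$ are $(1+\zeta_c-\lambda_c)\lambda_c+\ell\lambda_c\ge(1+\zeta_c)\ell$ and $\lambda_c$.

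Over any period in which two solutions receive the same shocks, their difference satisfies $D_{t+1}=P_tD_t$ with admissible matrices $P_t$. The reason is that the difference of the two targets lies between the smallest and the largest $x$-coordinate of $D_t$. Hence the intervals $[\min D_t,\max D_t]$ are nested. By \eqref{doeblin} we have $P_{t+1}P_t\ge\eta\one\nu_t^\top$, so their length contracts by a factor $1-\eta$ in every two steps.

The existence statement below now follows by the standard method of backward iteration (Diaconis and Freedman, 1999). Our interest is in the two displayed relations. We call a sequence \emph{stationary} if it is a time-invariant function of the shocks, so it is also ergodic.

\begin{proposition}\label{p:stat}
The $S$-system has a solution for which $\Delta M_t$ and the gaps $M_t-x_{t,c}$ are stationary and square integrable. Put $v_S=\E\Delta M_t$. Almost surely, $x_{t,c}/t\to v_S$ for all $c$ and all initial values. The stationary solution satisfies
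\begin{align}
\frac{\lambda_c}{1-\zeta_c}(M_t-x_{t,c})&=k_c(L)\Delta M_t-G_{t,c}\qquad(c\in{\cal C}),\label{gap}\\
\Var(M_t-M_{t-r})&\le K\Big(\max_{c\in S}\sigma_c^2\Big)\Big(r+\max_{c\in S}\lambda_c^{-1}\Big)\qquad(r\ge1).\label{var}
\end{align}
\end{proposition}

\begin{proof}
Take $T={\cal C}$ and start \eqref{state} from zero at time $-n$. By the contraction, the states at time $t$ converge modulo multiples of $\one$ as $n\to\infty$, almost surely and in $L^2$. Gaps and increments are unaffected by adding such multiples, so they converge to stationary limits. The ergodic theorem gives the drift of this solution, and any other solution stays within a bounded distance of it.

From \eqref{Ssys} we obtain $p_c(L)(M_t-x_{t,c})=(1-\zeta_cL)\Delta M_t-\xi_{t,c}$. Applying $g_c(L)$ gives \eqref{gap}.

For \eqref{var} take $T=S$, $\ell=\min_{c\in S}\lambda_c$ and $\sigma=\max_{c\in S}\sigma_c$. Write $\varepsilon_u=\Sigma^{1/2}Z_u$ with $Z_u$ standard Gaussian. Row $c$ of $\Sigma^{1/2}$ has length $\sigma_c$, so every coordinate of $X_u$ is $K\sigma$-Lipschitz in $Z_u$. By the nesting and the contraction, $M_t-M_{t-r}$ is Lipschitz in $Z_u$ with constant
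\[
K\sigma\quad\text{for }t-r<u\le t,\qquad K\sigma(1-\eta)^{\lfloor(t-r-u)/2\rfloor}\quad\text{for }u\le t-r.
\]
For the solution started at $-n$, the Gaussian Poincar\'e inequality bounds the variance by the sum of the squares of these constants. This sum is at most $K\sigma^2(r+1/\ell)$. Now let $n\to\infty$.
\end{proof}

The next result bounds drifts in both directions.

\begin{proposition}\label{p:comp}
(i) Let $\emptyset\ne S\subset T\subset{\cal C}$ and $0<\ell\le\min_{c\in T}\lambda_c$. For the stationary $S$-system,
\[
v_T-v_S\ \ge\ \tfrac12(1-\bar\zeta)\,\ell\ \E\Big[\max_{c\in T}x_{0,c}-M_0\Big]\ \ge\ 0.
\]
(ii) Let $f_t$ be a stationary integrable sequence, which may depend on future shocks. If $\max_c\{G_{t,c}-k_c(L)f_t\}\le0$ almost surely, then $v_{\cal C}\le\E f_0$.
\end{proposition}

\begin{proof}
(i) Let $X$ be the stationary $S$-system restricted to $T$, and let $X^*$ be the $T$-system started from $X_0$. Put $D_t=X_t^*-X_t$ and $H_t=\max_{c\in T}x_{t,c}-M_t\ge0$. If $c$ attains this maximum, then $M_t^*-M_t\ge x^*_{t,c}-x_{t,c}+H_t$. Hence $D_{t+1}\ge P_tD_t+qH_t$ for an admissible $P_t$. Using this twice, together with \eqref{doeblin}, gives
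\[
\min D_{t+2}\ge\min D_t+\eta H_t.
\]
Sum over $0\le t<n$, divide by $n$ and let $n\to\infty$ to find $2(v_T-v_S)\ge\eta\,\E H_0$.

(ii) Let $\tilde M$ have increments $f$, and define
\[
\tilde x_{t,c}=\tilde M_t+\frac{1-\zeta_c}{\lambda_c}\{G_{t,c}-k_c(L)f_t\}.
\]
Then $\max_c\tilde x_{t,c}\le\tilde M_t$, and the corresponding state $\tilde X$ satisfies \eqref{state} with $\tilde M$ in place of $M$. By induction, the ${\cal C}$-system started from $\tilde X_0$ satisfies $X_t\le\tilde X_t$. So $M_t\le\tilde M_t$, and the ergodic theorem completes the proof.
\end{proof}

\subsection{An analysis of the drift in any dimension}

We need three known facts. In the first two, $F$ is the maximum, or another order statistic, of finitely many jointly Gaussian variables with variances at most one. It is then a $1$-Lipschitz function of a standard Gaussian vector. We write $\bar\Phi$ for the standard Gaussian tail function.
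\begin{itemize}
\item[(G1)] $\Var F\le1$, and $\E e^{u(F-\E F)}\le e^{u^2/2}$ for all real $u$ (Ledoux, 2001).
\item[(G2)] If $\Pb(F>a)\le\bar\Phi(z)$, then $\Pb(F>a+y)\le\bar\Phi(z+y)$ for $y\ge0$. This follows from the Gaussian isoperimetric inequality (Borell, 1975).
\item[(G3)] If $U$ and $V$ are Gaussian vectors with equal means and $\Var(U_i-U_{i'})\le\Var(V_i-V_{i'})$ for all $i,i'$, then $\E\max U_i\le\E\max V_i$. This is the Sudakov--Fernique inequality in the form of Vitale (2000); see also Chatterjee (2005, Theorem 1.2).
\end{itemize}

\begin{theorem}\label{thm}
For the model \eqref{model}--\eqref{ass}, the ratios $\kappa_{t,c}/t$ converge almost surely to a common constant $\gamma$, and
\begin{equation}\label{main}
\Big|\gamma-\E\min_{c\in{\cal C}}G_{0,c}\Big|\ \le\ Ks.
\end{equation}
The constant $K$ depends only on $\bar\zeta$.
\end{theorem}

\begin{proof}
Convergence was shown in Proposition \ref{p:stat}. We work with maxima and put $v=v_{\cal C}$ and $w=\E\max_cG_{0,c}$. By scaling and \eqref{filter}, it suffices to prove $|v-w|\le K$ when $\lambda_c\sigma_c^2\le1$ and $\Var G_{0,c}\le1$ for all $c$. Group the populations by time scale:
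\[
B_j=\{c:2^{-j-1}<\lambda_c\le2^{-j}\},\qquad S_j=B_0\cup\dots\cup B_j\qquad(j\ge0).
\]

\medskip\noindent\emph{Step 1: the bound $v\le w+K$.}
By \eqref{filter} there is an integer $K_0$, depending only on $\bar\zeta$, such that $\sum_{r<K_02^j}k_{c,r}\ge1/2$ for all $j$ and all $c\in B_j$. Define
\[
N_t=\max_j\ \max_{c\in B_j}\ \max_{0\le r<K_02^j}G_{t+r,c},\qquad b=\E N_0,\qquad f_t=b+2(N_t-b)^+.
\]
For $c\in B_j$ and $0\le r<K_02^j$ we have $N_{t-r}\ge G_{t,c}$. Therefore $k_c(L)f_t\ge b+(G_{t,c}-b)^+\ge G_{t,c}$. Proposition \ref{p:comp}(ii) and (G1) give
\[
v\le\E f_0=b+\E|N_0-b|\le b+1.
\]

It remains to show that $b\le w+K$. Let $\Gamma_{cc'}(u)=\Sigma_{cc'}\sum_ng_{c,n+u}g_{c',n}$ be the covariance of $G_{u,c}$ and $G_{0,c'}$. By \eqref{filter},
\[
|\Gamma_{cc'}(u)-\Gamma_{cc'}(0)|\le K\sigma_c\sigma_{c'}\lambda_c\lambda_{c'}|u|,\qquad
|\Gamma_{cc'}(u)|\le K\sigma_c\sigma_{c'}\min(\lambda_c,\lambda_{c'}).
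\]
For $c\in B_j$ and $c'\in B_{j'}$ it follows that
\begin{equation}\label{incr}
\Var(G_{r,c}-G_{r',c'})-\Var(G_{0,c}-G_{0,c'})\ \le\
\begin{cases}K2^{-j}|r-r'|&\text{if }j=j',\\ K2^{-|j-j'|/2}&\text{if }j\ne j'.\end{cases}
\end{equation}

We supply this excess variance by a process whose expected maximum is bounded, however many scales there are. Let $\omega$ be a standard Brownian motion and let $\chi_{n,i}$, for $n\ge2$ and $0\le i<n$, be standard Gaussian variables. Take them independent of each other and of $G$, and put
\[
Y_{j,r}=\omega(2^{-j}r)+\sum_{n\ge2}2^{-n/4}\chi_{n,\,j\bmod n}\qquad(0\le r<K_02^j).
\]
Then $\Var(Y_{j,r}-Y_{j,r'})=2^{-j}|r-r'|$. If $j\ne j'$, the indices $j$ and $j'$ differ modulo $n=|j-j'|+1$. That term alone shows that $\Var(Y_{j,r}-Y_{j',r'})\ge2^{-|j-j'|/2}$.

By \eqref{incr}, for a sufficiently large $K$ we can apply (G3) to $U_{c,r}=G_{r,c}$ and $V_{c,r}=G_{0,c}+KY_{j,r}$, where $c\in B_j$ and $0\le r<K_02^j$. This gives
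\[
b\ \le\ w+K\Big(\E\max_{u\le K_0}\omega(u)+\sum_{n\ge2}2^{-n/4}\sqrt{2\log n}\Big)\ \le\ w+K.
\]

\medskip\noindent\emph{Step 2: the contribution of one time scale.}
Write $v_j=v_{S_j}$ when $S_j\ne\emptyset$. By Proposition \ref{p:comp}(i), these numbers are non-decreasing in $j$ and at most $v$. For $B_j\ne\emptyset$ put
\[
F_j=\max_{c\in B_j}G_{0,c},\qquad\theta_j=\E(F_j-v_j)^+.
\]
We claim that there is a constant $K_1$, depending only on $\bar\zeta$, such that
\begin{equation}\label{gain}
\theta_j\ \le\ K_1\big(v_j-v_{j-d}+2^{-d/2}\big)\qquad\text{whenever }0\le d\le j\text{ and }S_{j-d}\ne\emptyset.
\end{equation}

Consider the stationary $S$-system for $S=S_{j-d}$, and let $a_c=k_c(L)\Delta M_0$. Summation by parts and Proposition \ref{p:filter} give
\[
a_c-v_S=\sum_{r\ge1}\lambda_cg_{c,r-1}\,(M_0-M_{-r}-rv_S).
\]
Let $R=\max_{c\in B_j}|a_c-v_S|$. The weights in this sum are bounded by $K4^{-j}\exp(-2^{-j}r/K)$, uniformly over $c\in B_j$. All members of $S$ have variance at most $2^{j-d+1}$ and rate greater than $2^{-j-1}$. So \eqref{var} yields
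\[
\E R\ \le\ K4^{-j}\sum_{r\ge1}e^{-2^{-j}r/K}\,2^{(j-d)/2}(r+2^j)^{1/2}\ \le\ K2^{-d/2}.
\]
By \eqref{gap}, $x_{0,c}-M_0=(1-\zeta_c)(G_{0,c}-a_c)/\lambda_c$. Since $S\subset S_j$, it follows that
\[
\max_{c\in S_j}x_{0,c}-M_0\ \ge\ (1-\bar\zeta)2^j(F_j-v_S-R)^+.
\]
Proposition \ref{p:comp}(i) with $T=S_j$ and $\ell=2^{-j-1}$ now gives $\E(F_j-v_S-R)^+\le K(v_j-v_S)$. As $(F_j-v_j)^+\le(F_j-v_S-R)^++R$, this proves \eqref{gain}.

\medskip\noindent\emph{Step 3: the bound $w\le v+K$.}
Inequality \eqref{gain} limits the number of scales that can have a given value of $\theta_j$. Taking $d=0$ shows that $\theta_j\le K_1$. If $\theta_j=0$, then $F_j\le v$ almost surely. Every other index $j$ with $B_j\ne\emptyset$ belongs to one of the sets
\[
I_{d,u}=\big\{j:\ 2^{-d/2}<\theta_j/(2K_1)\le2^{-(d-1)/2},\quad u\le v-v_j<u+1\big\},
\]
where $d\ge1$ and $u\ge0$ are integers.

Suppose that $j'<j$ both lie in $I_{d,u}$ and are congruent modulo $d$. Then $j'\le j-d$, so $S_{j-d}\ne\emptyset$, and \eqref{gain} gives $v_j-v_{j'}\ge v_j-v_{j-d}>2^{-d/2}$. All the values $v_j$ with $j\in I_{d,u}$ lie in an interval of length one. Hence
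\begin{equation}\label{count}
|I_{d,u}|\le d\,(1+2^{d/2}).
\end{equation}

Define $z_d\ge0$ by $\bar\Phi(z_d)=2^{-(d+1)/2}$. For $j\in I_{d,u}$, Markov's inequality gives $\Pb(F_j>v_j+4K_1)\le\bar\Phi(z_d)$. We now use (G2) and the elementary bound $\bar\Phi(z+y)\le\bar\Phi(z)e^{-zy-y^2/2}$, valid for $y\ge0$. For $y\ge1$ they give
\[
\Pb(F_j>v+4K_1+y)\ \le\ \bar\Phi(z_d+u+y)\ \le\ 2^{-(d+1)/2}e^{-z_d}e^{-(u+y)^2/2}.
\]
Since $z_d\sim\sqrt{d\log2}$, the series $\sum_dd\,e^{-z_d}$ converges. Summing over $j$ with the help of \eqref{count}, we find
\[
\Pb\Big(\max_cG_{0,c}>v+4K_1+y\Big)\le Ke^{-y^2/2}\qquad(y\ge1).
\]
Integration over $y$ gives $w\le v+K$.
\end{proof}

The theorem also locates each population relative to the best one. By \eqref{gap}, the stationary mean of $\kappa_{t,c}-m_t$ is $\{\mu_c-(1-\zeta_c)\gamma\}/\lambda_c$.

If all $\lambda_c$ are equal and all $\zeta_c$ are equal, the formula is exact. The filter $k_c=k$ is then common to all populations, so \eqref{gap} gives $k(L)\Delta m_t=\min_cG_{t,c}$ and $\gamma=\E\min_cG_{0,c}$. For $C=2$ and $\zeta=0$ this is the drift in Proposition 2 of Kleinow and Vellekoop (2018). It also accounts for their simulated Table 1, whose entries correspond to independent shocks of unit variance. For $\lambda=0.4$ and $C=32$, for example, we obtain $-\frac12$ times the expected maximum of 32 independent standard Gaussian variables. This is $-1.0348$, the value they report.

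In general the order of the error cannot be improved. Let two populations receive the same shocks, with $\mu_c=\zeta_c=0$, $\lambda_1=1$ and $\lambda_2=1/2$. Then $\gamma=0$, whereas $\E\min_cG_{0,c}=-s/\sqrt{6\pi}$.

\section{The Size of the Learning Effect}\label{sec:effect}

\subsection{The gain over isolation}

Suppose that $\mu_c=\mu$ and $\zeta_c=\zeta$ for all $c$, and label the populations so that $\lambda_1\ge\dots\ge\lambda_C$. The gain from learning is
\[
\Pi=\frac{\mu}{1-\zeta}-\gamma.
\]
The additive error in \eqref{main} becomes a multiplicative one if shocks are measured relative to those of the fastest learner. Define
\[
\tilde G_c=g_c(L)(\varepsilon_{0,c}-\varepsilon_{0,1}),\qquad
\tilde w=\E\max_c\tilde G_c,\qquad
\tilde s^2=\max_c\lambda_c\Var(\varepsilon_{0,c}-\varepsilon_{0,1}).
\]

\begin{theorem}\label{thm2}
For every $C$, every $\Sigma$ and all rates satisfying \eqref{ass},
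\[
\tilde w/K\ \le\ \Pi\ \le\ K\tilde w\qquad\text{and}\qquad|\Pi-\tilde w|\le K\tilde s.
\]
In particular, $\Pi/\tilde w\to1$ along any sequence of such models, with $\bar\zeta$ fixed, for which $\tilde s/\tilde w\to0$.
\end{theorem}

\begin{proof}
Let $U$ solve $(1-\zeta L)\Delta U_t=\mu+\varepsilon_{t,1}$, so that $U_t/t\to\mu/(1-\zeta)$. The process $x_{t,c}=U_t-\kappa_{t,c}$ is a ${\cal C}$-system with $\mu=0$ and with drift $\Pi$. Its shocks have the same joint distribution as the differences $\varepsilon_{t,c}-\varepsilon_{t,1}$. Theorem \ref{thm} therefore gives $|\Pi-\tilde w|\le K\tilde s$.

By \eqref{filter}, $\max_c\E\tilde G_c^+\ge\tilde s/K$. Since $\tilde G_1=0$, we have $\tilde w\ge\tilde s/K$, and hence $\Pi\le K\tilde w$.

For the converse, apply Proposition \ref{p:comp}(i) to $x$ with $S=\{1\}$, $T=\{1,c\}$ and $\ell=\lambda_c$. Population $1$ receives no shocks, so the stationary $S$-system has $\Delta M_t=0$. Together with \eqref{gap} this gives $\Pi\ge v_T\ge\frac12(1-\bar\zeta)^2\,\E\tilde G_c^+$ for every $c$. Thus $\Pi\ge\tilde s/K$, and $\tilde w\le\Pi+K\tilde s\le K\Pi$.
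\end{proof}

The quantity $\tilde w$ is the expected supremum of a centred Gaussian process. By the majorizing measure theorem (Talagrand, 1987), the gain is therefore determined, within constant factors, by the distances $\Var(\tilde G_c-\tilde G_{c'})^{1/2}$. For the one-factor shocks of Kleinow and Vellekoop, with a common volatility and loading, the answer is explicit.

\begin{proposition}
Let $\varepsilon_{t,c}=\sigma(\rho W_{t,0}+\sqrt{1-\rho^2}\,W_{t,c})$ for independent standard Gaussian variables $W_{t,c}$. Then $\Pi$ is within a factor $K$ of
\[
\sigma\sqrt{1-\rho^2}\ \max_{2\le n\le C}\sqrt{\lambda_n\log n}.
\]
\end{proposition}

\begin{proof}
The common factor cancels in $\tilde G$, so we may take $\sigma=1$ and $\rho=0$. Let $b$ denote the displayed maximum. Since $\Var\tilde G_n\le Kb^2/\log n$ for $n\ge2$, we have $\Pb(\max_c\tilde G_c>yb)\le\sum_{n\ge2}n^{-y^2/K}$ for $y>0$. Hence $\tilde w\le Kb$.

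Conversely, average over the shocks to population $1$. By Jensen's inequality, $\tilde w$ is at least the expected maximum of $0$ and the variables $g_c(L)W_{0,c}$ for $2\le c\le n$. These are independent and have variances at least $\lambda_n/K$, so $\tilde w\ge\sqrt{\lambda_n\log n}/K$ for every $n\ge2$.
\end{proof}

The highest rate $\lambda_1$ does not appear, so a single fast learner cannot change the order of the gain. If $\sigma>0$ and $|\rho|<1$, and populations with decreasing rates are added indefinitely, the gain stays bounded if and only if $\lambda_n=O(1/\log n)$.

\subsection{Continuous time}

Kleinow and Vellekoop (2018) suggest studying a diffusion version of their model. For arbitrary rates $\lambda_c>0$ and a Brownian motion $W$ with covariance matrix $\Sigma$, consider
\[
d\kappa_{t,c}=\{\mu_c+\lambda_c(m_t-\kappa_{t,c})\}\,dt+dW_{t,c},\qquad\kappa_0=0.
\]

\begin{proposition}
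The limit $\gamma=\lim_{t\to\infty}\E\kappa_{t,c}/t$ exists and does not depend on $c$. It satisfies $|\gamma-\E\min_cG_c|\le Ks$ with a universal constant $K$, where $G$ is Gaussian with mean $\mu$ and covariances $\lambda_c\lambda_{c'}\Sigma_{cc'}/(\lambda_c+\lambda_{c'})$.
\end{proposition}

\begin{proof}
The Euler scheme $\kappa^h$ with a small step $h$ is the model \eqref{model} with parameters $h\mu$, $h\lambda$, $h\Sigma$ and $\zeta=0$. Write $h\gamma_h$ for its drift per step. Theorem \ref{thm} gives $|\gamma_h-\E\min_cG_c^h|\le Ks$, where $G^h$ has mean $\mu$ and covariances $\lambda_c\lambda_{c'}\Sigma_{cc'}/(\lambda_c+\lambda_{c'}-h\lambda_c\lambda_{c'})$.

In particular $\gamma_h$ stays bounded as $h\to0$, and so do the mean stationary gaps $(\mu_c-\gamma_h)/\lambda_c$. The scheme differs from the stationary solution with $m_0=0$ by at most the largest initial gap. Hence $|\E\kappa^h_{n,c}-nh\gamma_h|\le B$ for a constant $B$ that does not depend on $n$ or $h$.

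The coefficients of the diffusion are Lipschitz, so the scheme converges in $L^1$ at each fixed time. Every limit point $\gamma$ of $\gamma_h$ therefore satisfies $|\E\kappa_{t,c}-t\gamma|\le B$ for all $t$, and the result follows.
\end{proof}

\subsection{Other rank statistics}

The same authors also suggest replacing the minimum by another rank statistic. For this case we have a simpler estimate, which is uniform in $C$ and $\Sigma$ but not in the rates.

\begin{proposition}\label{p:rank}
Replace $m_t$ in \eqref{model} by $\phi(\kappa_t)$, where $\phi$ is any order statistic, and assume \eqref{ass}. Then the components have a common drift $\gamma$, and
\[
|\gamma-\E\phi(G_0)|\le Ks\sqrt{1+\log(1/\textstyle\min_c\lambda_c)}.
\]
\end{proposition}

\begin{proof}
The function $\phi$ is non-decreasing and commutes with the addition of constants. Its sign is unchanged when the coordinates are multiplied by positive numbers. The proofs of Proposition \ref{p:stat} for $S={\cal C}$ and of Proposition \ref{p:comp}(ii) use no other property of the maximum, so both apply to $\phi$.

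Put $F_t=\phi(G_t)$ and $b=\E F_0$. Choose $n\le K/\min_c\lambda_c$ with $\sum_{r<n}k_{c,r}\ge1/2$ for all $c$, and let $f_t=b+2\max_{0\le r<n}(F_{t+r}-b)^+$. Then $k_c(L)f_t\ge F_t$ for all $c$, so $\phi$ is non-positive at the vector with entries $G_{t,c}-k_c(L)f_t$. By (G1), $\gamma\le\E f_0\le b+Ks\sqrt{\log(n+1)}$. Changing signs gives the opposite bound.
\end{proof}

\subsection{Populations that overshoot}

Some restriction such as \eqref{ass} is needed in Theorem \ref{thm}, even when all $\lambda_c$ and $\zeta_c$ lie in $(0,1)$. Take $C=2$, $\mu=0$, $\Sigma=0$ and $\zeta_1=\zeta_2=\zeta=0.99$, with
\[
\lambda_1=1+\zeta-2\sqrt\zeta\cos\tfrac{2\pi}7\approx0.75,\qquad
\lambda_2=1+\zeta-2\sqrt\zeta\cos\tfrac{2\pi}9\approx0.47.
\]
The scaled difference $u_t=\zeta^{-t/2}(\kappa_{t,1}-\kappa_{t,2})$ satisfies $u_{t+1}=2u_t\cos\vartheta-u_{t-1}$, where $\vartheta=2\pi/7$ if $u_t\ge0$ and $\vartheta=2\pi/9$ otherwise. Recursions of this type, including their divergent orbits, are studied by Lagarias and Rains (2005). One solution begins with
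\[
u_t=\sin\tfrac{2\pi t}7\quad(0\le t\le4),\qquad
u_t=-\frac{\sin(\pi/7)}{\sin(\pi/9)}\sin\tfrac{(2t-7)\pi}9\quad(3\le t\le9).
\]
It has $u_8=u_0=0$ and $u_9/u_1=\cos(\pi/9)/\cos(\pi/7)$. By homogeneity, $\kappa_{t,1}-\kappa_{t,2}$ is multiplied by $\zeta^4\cos(\pi/9)/\cos(\pi/7)>1.001$ every eight steps. The two components therefore have no common finite drift.

\section{Conclusions and Further Research}\label{sec:concl}

The drift of a minimum reversion model can be read off from a system without interaction. Each population's own increments are averaged over its own learning horizon, and the expected minimum of these averages is taken. Under \eqref{ass} the error is bounded by a constant number of standard deviations, whatever the number of populations, their rates and their correlations.

Several questions remain. We have not computed $K$, and a small explicit value would be needed for numerical error bounds with the 14 to 20 countries of the mortality application. We do not know whether the logarithm in Proposition \ref{p:rank} can be removed for all rank statistics, as Theorem \ref{thm} removes it for the minimum. It would also be useful to know whether \eqref{main} persists for populations that overshoot only mildly, and whether the long-run variance of the common trend has a similar description.

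\end{document}
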